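# Optimal online dictionary selection with generalized sparsity constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Fujii and Soma extended dictionary selection in two separate directions: to constraints that couple the supports of different data points, and to an online game. We ask what happens when the two are combined. Suppose that $k$ of $n$ atoms are selected in each round, let $N=n/k$, and let $\kappa$ be the restricted condition number. For replacement sparse constraints, we show that the best ratio $\alpha$ admitting sublinear $\alpha$-regret is
$$(1+o(1))\,\frac{\ln\ln N}{\kappa\ln N}\qquad(N\to\infty).$$
An efficient algorithm attains this ratio with regret independent of the horizon. The matching lower bound holds for block sparsity and the $\ell^2$-utility, even with unlimited computation. Average sparsity admits a constant ratio, but none above $4/5$.

## 1 Introduction

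A sparse representation approximates a signal by a few atoms from a dictionary. In *dictionary selection* [15], the dictionary consists of $k$ atoms from a finite set $V$ of $n$ candidates. The supports of different signals are often constrained jointly. *Block sparsity* [15] makes a group of signals share a few atoms, and *average sparsity* [6] gives all signals one common budget.

Fujii and Soma [11] unified these constraints as *replacement sparsity families* and gave offline approximation algorithms for them. They also introduced online dictionary selection and showed that their offline ratios carry over to it. The online results, however, concern only the constraint that bounds each support separately. Does the online setting still cost nothing when the constraint couples the rounds?

We formalize the question as follows. The atoms are the columns of a matrix $\mathbf A$. For a data point $\mathbf y_t$ and a utility function $u$, let
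$$u_t(\mathbf w)=u(\mathbf y_t,\mathbf A\mathbf w),\qquad f_t(Y)=\max_{\operatorname{supp}(\mathbf w)\subseteq Y}u_t(\mathbf w).$$
The main example is the $\ell^2$-utility $u(\mathbf y,\mathbf x)=\|\mathbf y\|^2-\|\mathbf y-\mathbf x\|^2$. A nonempty down-closed family $\mathcal I$ of support sequences is known in advance, and an oblivious adversary fixes the data. In round $t\in[T]$, the player selects $X_t\subseteq V$ with $|X_t|\le k$ and then sees $\mathbf y_t$. The total payoff is
$$H(X_1,\dots,X_T)=\max\Big\{\sum_{t=1}^T f_t(Z_t):\ (Z_1,\dots,Z_T)\in\mathcal I,\ Z_t\subseteq X_t\ \ \forall t\Big\}.$$
This models an encoder that records each signal on the active atoms and later decides which coefficients to keep. The offline objective is $h(X)=H(X,\dots,X)$, and
$$\operatorname{regret}_\alpha(T)=\alpha\max_{|X|\le k}h(X)-\mathbf E\,H(X_1,\dots,X_T).$$
For the constraint $|Z_t|\le s$, this is exactly the game of [11]. We call $\alpha$ *attainable* if some player guarantees $\operatorname{regret}_\alpha(T)\le o(T)$, with $\mathbf A$ and $k$ fixed.

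### 1.1 Our contribution

We determine the optimal ratio for replacement sparse constraints, including its leading constant. Table 1 summarizes the results.

**Table 1.** Worst-case attainable ratios. Here $\rho=\ln\ln N/\ln N$ and $\kappa=M_s/m_s$; see Section 2. All rows but the first are from this paper.

| Constraint | Efficient algorithm | Best ratio with unlimited computation |
|---|---|---|
| Individual sparsity | $(1-1/\mathrm e)\frac{m_1m_s}{M_1M_s}$ [11] | $1$ (Hedge over all dictionaries) |
| Average sparsity | $1/(2\kappa)$ | between $1/2$ and $4/5$ |
| Block sparsity | $(1-o(1))\rho/\kappa$ | $(1+o(1))\rho/\kappa$ |
| **All replacement sparse families** | $(1-o(1))\rho/\kappa$ | $(1+o(1))\rho/\kappa$ |
| All down-closed families, $n=k^2$ | none given | at most $10/\sqrt k$ |

**An optimal algorithm.** Our algorithm, Level Sampling, solves $O(n)$ linear problems over $\mathcal I$ per round. It attains the ratio $(1-o(1))\rho/\kappa$ with regret at most $k\ln\ln N$ for every $T$.

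**Two unavoidable losses.** Under individual sparsity, any loss in the ratio is computational. Under block sparsity, both $\rho$ and $1/\kappa$ are forced by lack of information, and the two losses multiply.

**Average sparsity.** The offline bounds of [11] are better for block sparsity than for average sparsity. Online, the order is reversed.

### 1.2 Related work

Das and Kempe [7] and Elenberg et al. [8] related sparse selection to spectral and restricted concavity parameters. Lemma 2.1 is the modular approximation from this line of work. Stan et al. [19] studied two-stage submodular maximization, and Nikolaou et al. [17] studied its online version. The online payoffs in [11] and [17] are sums of separate per-round terms. We know of no earlier guarantee for online dictionary selection with coupled supports.

Online learning with non-additive objectives has been studied for load balancing [9, 14] and for knapsack constraints with irrevocable consumption [13, 14]. The work closest to our algorithm is the "pick a winner" problem of Awerbuch, Azar, Fiat and Leighton [2]. In its basic form, a player commits to one of $n$ options and secures an $\Omega(1/\log n)$ fraction of a known target. Our problem with $k=1$ and one block is a variant in which the player may switch but is paid for only one option. We borrow their idea of selecting an option with probability exponential in its progress. We also use marginal thresholds from streaming submodular maximization [3, 16], and a floor on the weights as in expert tracking [12].

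**Organization.** Section 2 fixes notation, and Section 3 describes the structure of the constraints. Section 4 presents the algorithm, and Section 5 the lower bounds. Section 6 treats average sparsity. Proofs are in the appendices.

## 2 Preliminaries

**Notation.** Let $E=V\times[T]$. We identify $(Z_1,\dots,Z_T)$ with $Z=\{(a,t):a\in Z_t\}\subseteq E$ and call $E_a=\{a\}\times[T]$ the *column* of $a$. For a vector $\mathbf x$, we write $\mathbf x(S)$ for the sum of its entries in $S$, and $\mathbf x_S$ for the vector with all other entries set to zero. The indicator vector of $S$ is $\mathbf 1_S$. For a set function $F$, let $F(P\mid S)=F(S\cup P)-F(S)$. The set of played pairs is $D=\{(a,t):a\in X_t\}$.

### 2.1 Restricted concavity and smoothness

Let $s\ge1$ bound the size of every feasible support $Z_t$. We normalize $u_t(\mathbf 0)=0$ and $f_t(\{a\})\le1$. We assume that
$$-\frac{M_s}{2}\|\mathbf w\|^2\le u_t(\mathbf w)-\langle\nabla u_t(\mathbf 0),\mathbf w\rangle\le-\frac{m_s}{2}\|\mathbf w\|^2\qquad(\|\mathbf w\|_0\le s),\tag{1}$$
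which follows from restricted strong concavity and smoothness. Put $\kappa=M_s/m_s$ and define
$$\mathbf c(a,t)=\frac{(\nabla u_t(\mathbf 0))_a^2}{2M_s},\qquad F(S)=\max\{\mathbf c(Z):Z\in\mathcal I,\ Z\subseteq S\}.$$

**Lemma 2.1.** *The function $F$ is monotone and subadditive, and adding one element increases it by at most $1$. Moreover, $H(X_1,\dots,X_T)\ge F(D)$ and $h(X)\le\kappa F(X\times[T])$.*

## 3 Generalized sparsity constraints

A set $Z'\in\mathcal I$ is a *feasible replacement* for $Z$ if $Z'\setminus Z$ lies in one column and $|Z_t\setminus Z'_t|\le1$ for all $t$.

**Definition 3.1** ([11]). The family $\mathcal I$ is *$p$-replacement sparse* if, for all $Z,Z^*\in\mathcal I$, there are feasible replacements $Z^1,\dots,Z^p$ for $Z$ that together add each element of $Z^*\setminus Z$ at least once, remove each element of $Z\setminus Z^*$ at most once, and remove nothing else. It is *replacement sparse* if this holds for some $p$.

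The clause "remove nothing else" is implicit in [11], whose analysis uses it. The value of $p$ plays no role below.

**Example 3.2** (matroids). The independent sets of any matroid on $E$ form a constraint. This includes individual sparsity and individual matroids. It also includes average sparsity, the laminar matroid given by $|Z_t|\le s_t$ and $\sum_t|Z_t|\le s'$.

**Example 3.3** (block sparsity). The rounds are partitioned into blocks, and each block $B$ must satisfy $|\bigcup_{t\in B}Z_t|\le s_B$.

**Proposition 3.4.** *Both examples are replacement sparse.*

Under block sparsity, $F$ need not be submodular, because different uses of the same atom complement each other. The next lemma says that complementarity occurs only within a column.

**Lemma 3.5.** *Let $\mathcal I$ be replacement sparse. If $P\subseteq E_a$, $S\subseteq S'$ and $S\cap E_a=S'\cap E_a$, then $F(P\mid S')\le F(P\mid S)$.*

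As a consequence, marginal gains measured at different times can be combined, even though they may have increased since.

**Lemma 3.6.** *Let $\mathcal I$ be replacement sparse. If $S_1\subseteq\dots\subseteq S_r\subseteq S$ and the sets $P_1,\dots,P_r$ lie in distinct columns, then*
$$F(P_1\cup\dots\cup P_r)\le F(S)+\sum_{j=1}^rF(P_j\mid S_j).$$

## 4 Algorithm

### 4.1 Level Sampling

The algorithm cuts each column into consecutive *pieces* and maintains a set $S\subseteq D$. A piece is closed when its marginal gain over $S$ reaches a threshold. Its atom then moves up one *level*, which multiplies its chance of being played by $\beta$. A closed piece joins $S$ if its atom was played throughout it.

Fix $\beta\ge8$ and $\varepsilon\in(0,1]$, and let $L=\lceil\log_\beta N\rceil+1$. Each atom has a level $\ell_a\in\{0,\dots,L\}$. Time is divided into *stages*, and we use two operations.

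- **Start a stage.** Set $\delta\gets1+\varepsilon F(S)/k$. Take $k$ empty *bins*, each a copy of $[0,1)$, and draw an independent uniform point in each. Open a piece for every atom.
- **Open a piece for $a$.** Set $P_a\gets\varnothing$. The piece has level $\ell_a$ and *mass* $\beta^{\ell_a-L}$. Give it the leftmost unused interval of that length in the first bin with enough room. Intervals are never reused within a stage. If no bin has room, an *overflow* occurs.

A piece is *sampled* if its interval contains the point of its bin.

**Algorithm 1** (Level Sampling)

1. Set $S\gets\varnothing$ and $\ell_a\gets0$ for all $a$. Start a stage.
2. For $t=1,\dots,T$:
   1. Play the set $X_t$ of atoms whose open piece is sampled.
   2. Observe $\mathbf y_t$, and add $(a,t)$ to $P_a$ for every $a\in V$.
   3. For each atom $a$ in a fixed order, if $\ell_a<L$ and $F(P_a\mid S)\ge\delta$:
      - Close $P_a$. If it is sampled, set $S\gets S\cup P_a$.
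      - Set $\ell_a\gets\ell_a+1$ and open a piece for $a$.
      - If this overflows, discard all open pieces, decrease every positive level by one, start a new stage, and go to the next round.

Each bin contributes at most one atom, so $|X_t|\le k$.

**Theorem 4.1.** *Let $\mathcal I$ be replacement sparse and put*
$$\Lambda=1+(1+2\varepsilon)\Big(L+4+\frac{16\beta}{\varepsilon}\Big).$$
*Then Level Sampling satisfies $\operatorname{regret}_{1/(\kappa\Lambda)}(T)\le k/\varepsilon$ for every $T$. For large $N$, the choices $\varepsilon=1/\ln\ln N$ and $\beta=\ln N/(\ln\ln N)^3$ give*
$$\operatorname{regret}_\alpha(T)\le k\ln\ln N\quad\text{with}\quad\alpha=(1-o(1))\frac{\ln\ln N}{\kappa\ln N}.$$

The proof covers an optimal solution by about $L$ layers of pieces, each worth about $F(S)$. Every overflow requires two more layers. These are paid for by the expected growth of $F(S)$.

### 4.2 Complexity

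Each round uses one gradient, $O(n)$ evaluations of $F$, and $O(nk)$ further operations. Evaluating $F$ is a linear optimization over $\mathcal I$ that involves only observed weights. For a matroid, the greedy algorithm solves it. For block sparsity, one keeps the $s_B$ atoms of largest total weight in each block. The algorithm therefore runs in polynomial time for all the examples in [11].

## 5 Lower bounds

The next two theorems use the $\ell^2$-utility and a single block, $|\bigcup_tZ_t|\le k$. This constraint is $k$-replacement sparse. The player's computation is unrestricted.

**Theorem 5.1.** *For orthonormal atoms and every $k$, each attainable ratio is at most $(1+o(1))\ln\ln N/\ln N$. The $o(1)$ term depends only on $N$.*

**Theorem 5.2.** *Fix $\kappa>1$. For every large integer $N$, there are $k$ and a matrix $\mathbf A$ with $n=Nk$ columns and $\kappa^{-1}\mathbf I\preceq\mathbf A^\top\mathbf A\preceq\mathbf I$ for which each attainable ratio is at most*
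$$(1+o(1))\frac{\ln\ln N}{\kappa\ln N}.$$

Together with Theorem 4.1, these results determine the optimal ratio for every fixed $\kappa\ge1$. In Theorem 5.1, useful atoms gradually stop being useful. In Theorem 5.2, certain sets of $k$ atoms are also worth about $\kappa$ times the sum of their parts. These sets lose their advantage so quickly that the player cannot exploit it.

Theorem 4.1 does not extend to arbitrary down-closed families.

**Proposition 5.3.** *For every square $k\ge4$ and $n=k^2$ orthonormal atoms, there are down-closed constraints for which each attainable ratio is at most $10/\sqrt k$.*

**Remark 5.4.** Randomization and an oblivious adversary are also necessary. Take one block and $n\ge2k$ orthonormal atoms. Give each atom value $1$ until it has been played $\lceil2T/N\rceil$ times, and $0$ afterwards. At least $n/2$ atoms keep value $1$, so the optimum is $kT$. The player receives at most $k\lceil2T/N\rceil$.

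## 6 Average sparsity

**Theorem 6.1.**

1. *If $\mathcal I$ is a matroid on $E$, a polynomial-time player attains the ratio $1/(2\kappa)$.*
2. *Under average sparsity, a player with unlimited computation attains $1/2$ for every $\kappa$.*
3. *Under average sparsity, no ratio above $4/5$ is attainable in general, even with two orthonormal atoms and $k=1$.*

Part 1 combines the online greedy method of Streeter and Golovin [20] with the argument of Fisher, Nemhauser and Wolsey [10]. Part 3 adapts the spend-or-save dilemma of [13].

**Remark 6.2.** We have not determined the exact constant for average sparsity. We also do not know whether $M_s$ in Theorem 4.1 can be replaced by the two-coordinate smoothness constant $M_{s,2}$ used in [11].

## A Basic facts

We use the following guarantee for the Hedge algorithm [5]. For every sequence of gain vectors $\mathbf g_t\in[0,G]^m$, its distributions $\mathbf p_t$ satisfy
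$$\sum_t\langle\mathbf p_t,\mathbf g_t\rangle\ge\max_j\sum_t\mathbf g_t(j)-G\sqrt{2T\ln m}.\tag{2}$$

*Proof of Lemma 2.1.* For $|Y|\le s$, maximizing the bounds in (1) over vectors supported on $Y$ gives
$$\sum_{a\in Y}\mathbf c(a,t)\le f_t(Y)\le\kappa\sum_{a\in Y}\mathbf c(a,t).$$
This proves the two comparisons and shows that $\mathbf c(a,t)\le1$. Monotonicity is clear. For subadditivity, split an optimal $Z\subseteq S\cup S'$ into $Z\cap S$ and $Z\setminus S$, both of which are feasible. Subadditivity and $\mathbf c\le1$ give the bound for one element. ∎

## B Proofs for generalized sparsity constraints

*Proof of Proposition 3.4.* For a matroid, extend $Z$ and $Z^*$ to bases $B$ and $B^*$ of its restriction to $Z\cup Z^*$. By Brualdi's theorem [4], there is a bijection $\pi:B^*\setminus B\to B\setminus B^*$ such that each $B-\pi(e)+e$ is a base. Use the replacement $Z+e$ for each $e\in B\setminus Z$, and $Z-\pi(e)+e$ for each $e\in B^*\setminus B$. The removed elements are distinct and lie in $Z\setminus Z^*$.

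For block sparsity, let $W$ and $W^*$ be the atoms that $Z$ and $Z^*$ use in a block $B$. Apply the preceding argument to $W$ and $W^*$ in the uniform matroid of rank $s_B$. For each $a\in W^*$, one replacement adds the missing pairs of $Z^*\cap E_a$ in this block. If $a$ has a partner $\pi(a)$, it also removes all pairs of $\pi(a)$ in this block. ∎

*Proof of Lemma 3.5.* The argument adapts the link between substitutes and submodular indirect utility [1]. For $\mathbf x\in\mathbb R^E_{\ge0}$, let $\phi(\mathbf x)=\max_{Z\in\mathcal I}\mathbf x(Z)$. Since $\mathcal I$ is down-closed, $F(S)=\phi(\mathbf c_S)$. Put $\mathbf d=\mathbf c_{P\setminus S}$ and $\mathbf d'=\mathbf c_{S'\setminus S}$. The first is supported in $E_a$ and the second outside $E_a$. It suffices to show, for all $\mathbf x\ge\mathbf 0$, that
$$\phi(\mathbf x+\mathbf d+\mathbf d')-\phi(\mathbf x+\mathbf d)\le\phi(\mathbf x+\mathbf d')-\phi(\mathbf x).\tag{3}$$

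Call $\mathbf x$ *generic* if no two subsets of $E$ have equal weight under $\mathbf x$ or under $\mathbf x+\mathbf d$, and no three have equal weight under any $\mathbf x+\theta\mathbf d$. Three distinct $0/1$ vectors are never collinear, so a three-way tie defines a subspace of codimension two. Hence the non-generic points lie in finitely many hyperplanes.

Let $\mathbf x\ge\mathbf 0$ be generic, and increase $\theta$ from $0$ to $1$. The maximizer for $\mathbf x+\theta\mathbf d$ is unique except at finitely many breakpoints. At a breakpoint $\mathbf x'$ there are exactly two maximizers, the old one $Z$ and the new one $Z^*$. Since $\mathbf d(Z^*)>\mathbf d(Z)$, the set $Z^*\setminus Z$ meets $E_a$. The replacements of Definition 3.1 satisfy
$$\sum_j\big(\mathbf x'(Z^j)-\mathbf x'(Z)\big)\ge\mathbf x'(Z^*\setminus Z)-\mathbf x'(Z\setminus Z^*)=0.$$
No summand is positive, so each $Z^j$ is a maximizer and equals $Z$ or $Z^*$. Some $Z^j$ adds an element and therefore equals $Z^*$. Thus $Z^*\setminus Z$ lies in one column, which must be $E_a$.

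So the maximizer only loses elements outside $E_a$. Writing $Z(\mathbf x)$ for the maximizer, we get $\mathbf d'(Z(\mathbf x+\mathbf d))\le\mathbf d'(Z(\mathbf x))$ for generic $\mathbf x$. If $\mathbf x$ avoids the exceptional hyperplanes, then so does $\mathbf x+\theta\mathbf d'$ for all but finitely many $\theta$. Hence
$$\int_0^1\mathbf d'\big(Z(\mathbf x+\mathbf d+\theta\mathbf d')\big)\,d\theta\le\int_0^1\mathbf d'\big(Z(\mathbf x+\theta\mathbf d')\big)\,d\theta.$$
This is (3). It extends to all $\mathbf x\ge\mathbf 0$ by continuity. ∎

*Proof of Lemma 3.6.* Let $P_i\subseteq E_{a_i}$. For $0\le j\le r$, let $U_j$ agree with $S_i\cup P_i$ on $E_{a_i}$ for each $i>j$, and with $S$ on all other columns. Then $U_0\supseteq\bigcup_iP_i$ and $U_r=S$.

Obtain $U_j'$ from $U_{j-1}$ by replacing its part in $E_{a_j}$ with $S_j\cap E_{a_j}$. Then $U_{j-1}=U'_j\cup P_j$ and $S_j\subseteq U_j'\subseteq U_j$. Lemma 3.5 and monotonicity give
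$$F(U_{j-1})\le F(U'_j)+F(P_j\mid S_j)\le F(U_j)+F(P_j\mid S_j).$$
Summing over $j$ proves the claim. ∎

## C Proofs for Level Sampling

**Lemma C.1.** *No overflow occurs while a stage is being started. If a stage ends with an overflow, the pieces closed in it have total mass greater than $k/(4\beta)$.*

*Proof.* At an overflow, place the rejected piece in an extra bin. All $k+1$ bins are now nonempty. Any two have total load greater than $1$, since a piece in the later bin did not fit in the earlier one. So an overflow requires total mass greater than $(k+1)/2$.

At an overflow, the open pieces of all atoms but one lie in the $k$ bins, so $\sum_a\beta^{\ell_a-L}\le k+1$. After the levels decrease, this sum is at most
$$\frac{k+1}\beta+n\beta^{-L}\le\frac{2(k+1)}\beta\le\frac{k+1}4.$$
The same bound holds at the start of the first stage. By induction, the initial pieces of every stage fit.

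In a stage that overflows, the later pieces, including the rejected one, thus have mass greater than $(k+1)/4$. Each has $\beta$ times the mass of the closed piece that it follows. ∎

Let $K\le T+1$ be the number of stages, so that stages $1,\dots,K-1$ overflow. Let $\Psi_i$ be the value of $F(S)+k/\varepsilon$ at the end of stage $i$, with $\Psi_0=k/\varepsilon$. The threshold of stage $i$ is $\delta_i=\varepsilon\Psi_{i-1}/k\ge1$. Both $\Psi_i$ and $\delta_i$ are nondecreasing.

**Lemma C.2.** $\displaystyle\mathbf E\sum_{i=1}^{K-1}\Psi_{i-1}\le\frac{8\beta}{\varepsilon}\,\mathbf E\,\Psi_K$.

*Proof.* Condition on a history that leads to the start of stage $i$. The data are fixed in advance. Hence the set $S$, the levels, and the pieces with their intervals depend on the random points only through the tests of whether a closed piece is sampled. Call a positive test a *success*.

Fix a bin. Until its first success, its point is uniform on the complement of its tested intervals, conditionally on all earlier test results. The next test in this bin, on a piece of mass $x$, therefore succeeds with conditional probability at least $x$. Summing over tests, the expected mass tested in the bin up to and including the first success is at most the probability that the bin has a success. After a success, at most one further unit of mass is tested there.

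So the expected closed mass in the stage is at most twice the expected number of successes. Each success increases $F(S)$ by at least $\delta_i$. By Lemma C.1, under our conditioning,
$$\mathbf E[\Psi_i-\Psi_{i-1}]\ge\frac{\delta_i}{2}\cdot\frac{k}{4\beta}\Pr[i<K]=\frac{\varepsilon}{8\beta}\Psi_{i-1}\Pr[i<K].$$
Take expectations and sum over $i$. ∎

**Lemma C.3.** *In every run and for every $X$ with $|X|\le k$,*
$$F(X\times[T])\le F(D)+(1+2\varepsilon)\Big(L\Psi_K+2\sum_{i=1}^K\Psi_i\Big).$$

*Proof.* The pieces of an atom $a$, whether closed, discarded or still open at the end, partition $E_a$. A piece of level $L$ fills a whole bin, so it is sampled and lies in $D$. Call the other pieces *low*.

For each low piece $P$ of stage $i$, the set $S$ takes a value $S_P$ during that stage with
$$F(P\mid S_P)\le\delta_i+1\le2\delta_i.\tag{4}$$
This is clear if $|P|\le1$. Otherwise, $P$ without its last element was examined in the preceding round and was not closed. Take $S_P$ at that moment and use Lemma 2.1.

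Next we count the low pieces of one atom in stages $i,\dots,K$. Its level stays in $[0,L]$, rises at each closure, and falls at most $K-i$ times. So at most $L+K-i$ of these pieces are closed. At most one per stage is not closed. The total is at most $L+2(K-i)+1$.

Number the low pieces of each atom backwards in time. Let $Q_j$ be the union of the $j$th pieces of the atoms in $X$. The count shows that $Q_j=\varnothing$ for $j>L+2K$. Applied to stages $i+1,\dots,K$, it also shows that all pieces in $Q_j$ come from stages at most $i$ whenever $j>L+2(K-i)$.

If all pieces in $Q_j$ come from stages at most $i$, then Lemma 3.6 applies, because the sets $S_P$ form a chain. With (4), it gives
$$F(Q_j)\le\Psi_i+2k\delta_i\le(1+2\varepsilon)\Psi_i.$$
Use this with $i=K$ for $j\le L$. For each $i\in[K]$, use it for $j=L+2(K-i)+1$ and $j=L+2(K-i)+2$. Since $X\times[T]\subseteq D\cup\bigcup_jQ_j$, subadditivity completes the proof. ∎

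*Proof of Theorem 4.1.* We have
$$\sum_{i=1}^K\Psi_i\le2\Psi_K+\sum_{i=1}^{K-1}\Psi_{i-1}\qquad\text{and}\qquad\Psi_K\le F(D)+k/\varepsilon.$$
Lemmas C.2 and C.3 therefore give, for every $X$ with $|X|\le k$,
$$F(X\times[T])\le\mathbf EF(D)+(1+2\varepsilon)\Big(L+4+\frac{16\beta}\varepsilon\Big)\mathbf E\Psi_K\le\Lambda\Big(\mathbf EF(D)+\frac k\varepsilon\Big).$$
The regret bound follows from Lemma 2.1. For the stated parameters, $L=(1+o(1))\ln N/\ln\ln N$ and $\beta/\varepsilon=o(L)$. ∎

## D Proofs of the lower bounds

Each proof gives, for infinitely many $T$, a distribution over data sequences whose optimum is $\Omega(T)$, and bounds the expected payoff of every player. For the single-block constraint, monotonicity of $f_t$ gives
$$H=\max_{|W|\le k}\sum_tf_t(W\cap X_t).\tag{5}$$
In Sections D.1 and D.2, we put $q=\lceil\ln N\rceil$.

### D.1 Proof of Theorem 5.1

Let $\mathbf A=\mathbf I$ and $J=\lfloor\log_qN\rfloor$. Label $kq^J$ of the atoms by strings in $[q]^J$, with $k$ atoms per label. Draw $g^*\in[q]^J$ uniformly. Let $G_j$ consist of the labelled atoms that agree with $g^*$ in the first $j$ positions.

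Split time into $J$ equal phases, with $\mathbf y_t=\mathbf 1_{G_{j-1}}$ in phase $j$. Then $h(G_J)=kT$. In phase $j$,
$$f_t(W\cap X_t)\le|W\cap(G_{j-1}\setminus G_j)|+|X_t\cap G_j|.$$
The first terms sum to at most $kT/J$ for every $W$ with $|W|\le k$. The second term has expectation at most $k/q$, because $g^*_j$ has not yet been revealed. Thus $\mathbf EH\le kT(1/J+1/q)$, and $1/J+1/q=(1+o(1))\ln\ln N/\ln N$. ∎

### D.2 Proof of Theorem 5.2

**The atoms.** Put $r=q^5$, $J=\lfloor\log_qN\rfloor-5$ and $R=Jr$. Let $\Pi=[q^6]^R$, and let $\mathcal N$ be the set of strings over $[q^6]$ of length less than $R$. Take one atom for each triple
$$a=\big(g(a),\ (x_\pi(a))_{\pi\in\Pi},\ (\sigma_\nu(a))_{\nu\in\mathcal N}\big)\in[q]^J\times[r]^\Pi\times\{\pm1\}^{\mathcal N}.$$
Define the *groups* $V_g=\{a:g(a)=g\}$ and the *clusters* $C_{g,\pi}=\{a\in V_g:x_\pi(a)=1\}$. Let $k$ be the common size of the clusters. Each group has $rk$ atoms, so there are $q^{J+5}k\le Nk$ atoms in all. Pad to $Nk$ with unit atoms orthogonal to all other atoms and to the data. These contribute nothing, and we ignore them.

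For $C=C_{g,\pi}$, put
$$\mathbf v_C=\frac{\mathbf 1_C-\mathbf 1_{V_g}/r}{\sqrt{k(1-1/r)}}.$$
Products of vectors below are entrywise. The coordinates of a uniformly random atom are independent. Hence the vectors
$$\Big(\prod_{\nu\in\mathcal S}\sigma_\nu\Big)\mathbf v_C\qquad(\mathcal S\subseteq\mathcal N,\ C\text{ a cluster})\tag{6}$$
are orthonormal. Let $\mathbf P$ be the orthogonal projection onto the span of those $\sigma_\nu\mathbf v_{C_{g,\pi}}$ for which $\nu$ is a proper prefix of $\pi$. Set
$$\mathbf Q=\mathbf I-(1-1/\kappa)\mathbf P,\qquad\mathbf A=\mathbf Q^{1/2}.$$
The eigenvalues of $\mathbf Q$ are $1/\kappa$ and $1$, and $\mathbf Q^{-1}=\mathbf I+(\kappa-1)\mathbf P$. The diagonal entries of $\mathbf P$ are at most $R|\Pi|/k=o(1)$. So normalizing the atoms, which does not affect any $f_t$, would change $\kappa$ only by a factor $1+o(1)$.

For a vector $\mathbf b$ and a set $Y$ of atoms, define
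$$\|\mathbf b\|_Y^2=\max_{\operatorname{supp}(\mathbf w)\subseteq Y}\big(2\langle\mathbf b,\mathbf w\rangle-\mathbf w^\top\mathbf Q\mathbf w\big).$$
Then $f_t(Y)=\|\mathbf A^\top\mathbf y_t\|_Y^2$. The quantity $\|\mathbf b\|_Y$ is a seminorm in $\mathbf b$ and is monotone in $Y$. Replacing $\mathbf b$ by $\mathbf b_Y$ and dropping the support constraint gives
$$\|\mathbf b\|_Y^2\le\|\mathbf b_Y\|^2+(\kappa-1)\|\mathbf P\mathbf b_Y\|^2\le\kappa\|\mathbf b_Y\|^2.\tag{7}$$

**The data.** Draw $g^*\in[q]^J$ and $\pi^*\in\Pi$ independently and uniformly, and define $G_j$ as in Section D.1. Split time into $R$ equal *steps*. Step $i$ belongs to phase $j=\lceil i/r\rceil$. Let $\nu_i$ be the prefix of $\pi^*$ of length $i-1$. In step $i$, choose $\mathbf y_t$ so that
$$\mathbf A^\top\mathbf y_t=\sigma_{\nu_i}\mathbf 1_{G_{j-1}}.$$
Scaling all data by $\kappa^{-1/2}$ ensures $f_t(\{a\})\le1$. This changes no ratio, so we omit it.

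**The optimum.** Take $X^*=C_{g^*,\pi^*}$ and, in step $i$, $\mathbf w=\sigma_{\nu_i}\mathbf 1_{X^*}$. Then $\langle\mathbf A^\top\mathbf y_t,\mathbf w\rangle=k$ and
$$\|\mathbf P\mathbf w\|^2\ge\langle\mathbf 1_{X^*},\mathbf v_{X^*}\rangle^2=k(1-1/r).$$
So $\mathbf w^\top\mathbf Q\mathbf w\le k(1/\kappa+1/r)$. Optimizing over multiples of $\mathbf w$ gives
$$h(X^*)\ge\frac{kT}{1/\kappa+1/r}.\tag{8}$$

**The player.** Let $W$ attain the maximum in (5). Call a cluster $C$ *heavy* if $|W\cap C|>k/q^2$. A heavy cluster has $\langle\mathbf 1_W,\mathbf v_C\rangle\ge\sqrt k/(2q^2)$. By Bessel's inequality, there are at most $4q^4$ heavy clusters.

Let $\mathcal A_i$ be the set of clusters $C_{g,\pi}$, with $g$ arbitrary, for which $\pi$ agrees with $\pi^*$ in the first $i$ positions. For step $i$ in phase $j$, define
$$U_i=G_j\cup\bigcup\{C\in\mathcal A_i:C\text{ is heavy}\},\qquad Y_i=(W\cap G_{j-1})\setminus U_i.$$
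Split $\mathbf A^\top\mathbf y_t$ into its parts outside and inside $U_i$. Bound the first part in the seminorm of $W$ and the second in that of $X_t$. By (7),
$$\sqrt{f_t(W\cap X_t)}\le\sqrt{|Y_i|+\kappa\|\mathbf P(\sigma_{\nu_i}\mathbf 1_{Y_i})\|^2}+\sqrt{\kappa|X_t\cap U_i|}.\tag{9}$$
Since $Y_i\subseteq W\cap(G_{j-1}\setminus G_j)$, the average of $|Y_i|$ over the steps is at most $k/J$. The next two lemmas bound the remaining terms.

**Lemma D.1.** *For every round $t$ of step $i$, $\mathbf E|X_t\cap U_i|\le7k/q$.*

*Proof.* As in Section D.1, $\mathbf E|X_t\cap G_j|\le k/q$. Every cluster satisfies $|X_t\cap C|\le k/r+\sqrt k\,|\langle\mathbf 1_{X_t},\mathbf v_C\rangle|$. By Cauchy–Schwarz, the heavy clusters in $\mathcal A_i$ contribute at most
$$\frac{4q^4k}{r}+2q^2\sqrt k\Big(\sum_{C\in\mathcal A_i}\langle\mathbf 1_{X_t},\mathbf v_C\rangle^2\Big)^{1/2}.$$
This bound does not involve $W$. Given $X_t$ and $\nu_i$, each cluster lies in $\mathcal A_i$ with probability at most $q^{-6}$. By Bessel's inequality, the sum has expectation at most $k/q^6$. By Jensen's inequality, the whole expression has expectation at most $4k/q+2k/q$. ∎

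**Lemma D.2.** *In every run, $\frac1R\sum_{i=1}^R\|\mathbf P(\sigma_{\nu_i}\mathbf 1_{Y_i})\|^2\le12k/q$.*

*Proof.* The $i$th summand is the sum of $\langle\mathbf 1_{Y_i},\sigma_{\nu_i}\sigma_\nu\mathbf v_C\rangle^2$ over the pairs $(\nu,C)$ that define $\mathbf P$. Call a term *surviving* if $\nu=\nu_i$ and $C\in\mathcal A_i$.

Every other term involves either $\mathbf v_C$ with $C\in\mathcal A_{i-1}\setminus\mathcal A_i$, or $\sigma_{\nu_i}\sigma_\nu\mathbf v_C$ with $\nu\ne\nu_i$. Each vector in (6) occurs in this way at most twice over all steps. By Bessel's inequality, these terms sum to at most $2k$ over any set of steps that share the same $Y_i$. The set $Y_i$ changes only when the phase changes or a heavy cluster leaves $\mathcal A_i$, so it takes at most $J+4q^4$ values. The non-surviving terms thus contribute at most $2k(J+4q^4)/R\le10k/q$ to the average.

For the surviving terms, we use the fourth-moment argument familiar from small-set expansion [18]. Fix $i$, and let $\gamma_C=\langle\mathbf 1_{Y_i},\mathbf v_C\rangle$ for $C\in\mathcal A_i$. These clusters satisfy $|Y_i\cap C|\le k/q^2$, because the heavy ones were removed from $Y_i$. Hence $\gamma_C^2\le2k/q^4$. Put $\mathbf z=\sum_{C\in\mathcal A_i}\gamma_C\mathbf v_C$ and $\Sigma=\sum_{C\in\mathcal A_i}\gamma_C^2\le k$.

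At a uniformly random atom of one group, the entries of that group's vectors $\mathbf v_C$ are independent. They have mean $0$, variance $1/(rk)$ and fourth moment at most $1/(rk^2)$. Expanding the fourth power and summing over groups gives
$$\|\mathbf z\|_4^4\le\frac{3\Sigma^2}{rk}+\frac1k\sum_{C\in\mathcal A_i}\gamma_C^4\le\frac{5k}{q^4}.$$
By Hölder's inequality, $\Sigma=\langle\mathbf 1_{Y_i},\mathbf z\rangle\le k^{3/4}\|\mathbf z\|_4\le2k/q$. ∎

Apply Minkowski's inequality to (9), averaging over the rounds and all the randomness. This gives
$$\sqrt{\frac{\mathbf EH}{kT}}\le\sqrt{\frac1J+\frac{12\kappa}q}+\sqrt{\frac{7\kappa}q}.$$
Since $J=(1+o(1))\ln N/\ln\ln N=o(q)$, we obtain $\mathbf EH\le(1+o(1))kT/J$. Comparison with (8) proves Theorem 5.2. ∎

### D.3 Proof of Proposition 5.3

Let $J=\sqrt k$, $V=[k]\times[k]$ and $\mathbf A=\mathbf I$. For each $\pi\in[k]^J$, let $W_\pi$ be the graph of an independent uniformly random function $[k]\to[k]$. Say that $X$ is *close* to $\pi$ if $|X\cap W_\pi|\ge8J$. For a fixed $X$ of size $k$, this has probability at most $1/(8J)!\le k^{-4J}$. The probability that some such $X$ is close to $J$ strings is therefore at most $k^{2k}k^{J^2}k^{-4J^2}<1$. Fix sets $W_\pi$ for which every dictionary is close to fewer than $J$ strings.

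Give each string over $[k]$ of length less than $J$ a segment of $T_0$ rounds, with shorter strings first. A set $Z$ is feasible if, for some $\pi$, it uses only atoms of $W_\pi$ and only segments of prefixes of $\pi$. Draw $\pi^*$ uniformly. Let $\mathbf y_t=\mathbf 1_V$ in the segments of prefixes of $\pi^*$, and $\mathbf y_t=\mathbf 0$ otherwise. The optimum is $kJT_0$.

Suppose that the player's supports use $\pi$. They earn only in segments of common prefixes of $\pi$ and $\pi^*$. In at most one such segment the next symbols differ, and it contributes at most $kT_0$. In the others, a round earns at most $8J$ unless $X_t$ is close to a string whose next symbol agrees with that of $\pi^*$. That symbol is still hidden, so this event has probability at most $J/k$. Hence $\mathbf EH\le kT_0+JT_0(8J+J)=10kT_0$. ∎

## E Proof of Theorem 6.1

Let $X^*=\{a_1^*,\dots,a_k^*\}$ be an optimal dictionary.

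**Part 1.** Here $F$ is a weighted matroid rank function, so it is submodular. Run $k$ copies of Hedge on $V$. In round $t$, copy $i$ draws $a_t^i$, and the player selects these atoms. Copy $i$ receives the gains $a\mapsto F(\{(a,t)\}\mid D_t^{i-1})$, where $D_t^{i-1}$ consists of the pairs from earlier rounds and $(a_t^1,t),\dots,(a_t^{i-1},t)$.

These gains lie in $[0,1]$ and do not depend on the draw $a_t^i$. The realized gains sum to $F(D)$. By (2) and submodularity,
$$\mathbf EF(D)+k\sqrt{2T\ln n}\ge\mathbf E\sum_{i,t}F(\{(a_i^*,t)\}\mid D)\ge F(X^*\times[T])-\mathbf EF(D).$$
Lemma 2.1 gives the ratio $1/(2\kappa)$.

**Part 2.** We may assume $s'\ge1$. Run Hedge over all dictionaries of size $k$ with gains
$$g_t(X)=\max_{Y\subseteq X,\ |Y|\le s_t}\Big(f_t(Y)-\frac{\Gamma_{t-1}}{s'}|Y|\Big)\in[0,\kappa s],\qquad\Gamma_t=\sum_{\tau\le t}g_\tau(X_\tau).$$
The optimal supports for $X^*$ show that $\sum_tg_t(X^*)\ge h(X^*)-\Gamma_T$. By (2),
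$$2\,\mathbf E\Gamma_T\ge h(X^*)-\kappa s\sqrt{2kT\ln n}.$$

Let $Z_t$ attain $g_t(X_t)$. If $\sum_t|Z_t|\le s'$, then $H\ge\Gamma_T$. Otherwise, take the largest $\tau$ with $\sum_{t\ge\tau}|Z_t|>s'$. Then
$$\sum_{t\ge\tau}f_t(Z_t)\ge(\Gamma_T-\Gamma_{\tau-1})+\frac{\Gamma_{\tau-1}}{s'}\cdot s'=\Gamma_T.$$
Keeping only the supports after round $\tau$ is feasible, so $H\ge\Gamma_T-\kappa s$. This gives the ratio $1/2$.

**Part 3.** Let $T=2B$, $s_t=1$ and $s'=B$, and fix $\theta\in(0,1)$. With orthonormal atoms, the values $f_t(\{1\})$ and $f_t(\{2\})$ can be prescribed freely. In each of the first $B$ rounds, atom 1 has value $\theta$. Atom 2 independently has value $1$ with probability $\theta/2$, and $0$ otherwise. A fair coin then decides whether both atoms have value $0$ or both have value $\theta$ throughout the last $B$ rounds.

Suppose that the player selects atom 2 in $xB$ of the first $B$ rounds in expectation.

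- If the final values are $0$, then $\mathbf EH\le\theta B(1-x/2)$, while atom 1 earns $\theta B$.
- If they are $\theta$, then $\mathbf EH\le\theta B(1+x/2)$, while atom 2 earns $\theta B(1+(1-\theta)/2)$ in expectation.

On average, the player receives at most $\theta B$, and the optimum is at least $\theta B(5-\theta)/4$. Every $\alpha>4/5$ therefore incurs linear regret for a sufficiently small $\theta$. ∎
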